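\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{propo}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\block}{{\tt block}}
\newcommand{\app}{({\em Proof see Appendix})}

\title{Total Logic Programs with Ground Types Are Complete\\
for Two Modes but Not for Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A logic program is {\em non-speculative} in a mode if it meets certain
mode and type conditions which ensure that no call fails. We call it
{\em total} if, in addition, every call to each of its predicates
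terminates. We ask which relations can be defined by one program that is
total in several modes at once, assuming ground types that are the same
in all modes. For two modes and a suitable representation of the data,
the obvious necessary condition is sufficient: in each mode, the answers
to a call must form a finite non-empty set that can be computed. One set
of \block\ declarations then serves both modes. For three modes the
condition is not sufficient. We construct a computable infinite Latin
square for which any two of the three functional modes can be combined
in a total program, but not all three. The impossibility holds for every
representation of the data by ground terms, and even if the program may
repeat its answers.
\end{abstract}

\section{Introduction}
A predicate that is needed in several modes can be written once, with
delay declarations to adapt the control, or it can be written once for
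each mode. Smaus, Hill and King~\cite{SHK} develop verification methods
for the first style. One of them applies to {\em non-speculative}
programs, in which every well-formed call matches some clause, so that
no derivation fails. For such programs, termination can be checked
without regard to the order in which the delayed atoms are woken.

Their examples show an asymmetry. The programs for {\tt permute} and
{\tt treeList} run in two modes, but each is non-speculative in only one
of them, and the other mode needs a different argument. Is this an
accident of the way these programs were written? In other words, if a
relation has a terminating non-speculative program for each of several
modes, does it have {\em one} such program for all of them?

The obvious construction does not work. One can put the separate
programs side by side and equate their results, but in each mode, some
of the equations are then tests, and a test is not allowed in a
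non-speculative program.

We answer the question for programs whose types are ground and do not
depend on the mode. We require termination of all predicates, including
the auxiliary ones, and call the resulting programs {\em total}. The
answer depends on the number of modes.

(a) {\em Two modes can be combined} (Thm.~\ref{two}). With the data
represented by suitable numerals, a relation has a program that is total
in two given modes if and only if, in each of them, the set of answers is
always finite, non-empty and computable. The program produces each answer
once, and \block\ declarations suffice to control it.

(b) {\em Three modes cannot always be combined} (Thm.~\ref{three}).
There is a computable ternary relation, in which any two arguments
determine the third, that has no program total in all three of these
modes. Here the representation of the data is arbitrary, and the program
may be non-deterministic.

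The main contribution is (b). The relation is computable in every
direction, and by (a) any two directions are compatible. The obstacle
only arises when the same clause bodies have to be executed in three
different orders. Hence for total programs, providing several versions
of a predicate is strictly more expressive than sharing one version.

The remaining sections are arranged as follows. Section~\ref{prelims}
fixes the terminology, and Sec.~\ref{two-sec} proves (a).
Section~\ref{square-sec} constructs the relation used in (b), and
Sec.~\ref{three-sec} shows that it has no total program.
Section~\ref{related} compares the results with earlier work, and
Sec.~\ref{discussion} discusses their assumptions. The two longest
proofs are in the Appendix.

\section{Essential Concepts and Notations}\label{prelims}

\subsection{Modes and Types}
We follow \cite{SHK}, specialising its definitions to ground types, and
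refer to \cite{Apt} for standard notions. A program has finitely many
clauses. A {\bf mode} of a program marks each argument position of each
predicate as input ($I$) or output ($O$). Each position also has a
{\bf type}. {\em Throughout, types are non-empty sets of ground terms,
and a position has the same type in all modes.} Types need not be
regular or even decidable.

A {\bf call} is an atom whose inputs are correctly typed and whose
outputs are distinct variables. A term is {\bf flat} if it is a
variable, or a function symbol applied to distinct variables. The
{\bf producing positions} of a clause are the input positions of its
head and the output positions of its body.

\begin{defi}[non-speculative \cite{SHK}]\label{nonspec}
A program $P$ is {\bf non-speculative} in mode $M$ if every call unifies
with some clause head, and every clause is permutation simply typed and
input-linear. The latter means the following.
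\begin{enumerate}
\item No variable occurs twice in the producing positions. Those of the
body are filled with variables. Those of the head are filled with flat
terms that have a correctly typed instance.
\item The body can be ordered so that no variable in the input of an
atom occurs in the output of that atom or a later one, and so that the
following holds in every instance of the clause. The inputs of a body
atom are correctly typed whenever the inputs of the head and the outputs
of the earlier atoms are. The outputs of the head are correctly typed
whenever all producing positions are.
\end{enumerate}
We write $P_M$ for $P$ with its bodies so ordered.
\end{defi}

\subsection{Total Programs}
An {\bf LD-derivation} always selects the leftmost atom.

\begin{defi}[total]
A program $P$ is {\bf total} in mode $M$ if it is non-speculative in $M$
and every LD-derivation of a call, using $P_M$, is finite.
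A {\bf solution} is a correctly typed atom in the least Herbrand model
of $P$.
\end{defi}

\noindent
Note that solutions and their proof trees do not depend on the mode.

Totality is related to \block\ declarations as follows. Consider atoms
with variables in their output positions. A program has {\bf input
selectability} if such an atom is selectable whenever all its inputs are
non-variable, and only if it is non-variable in each input position
where some clause head is. A predicate is {\bf robust} if every
derivation of a call to it that respects the declarations is finite. For
a non-speculative program $P$ with input selectability, an infinite
derivation of a call that respects the declarations gives an infinite
LD-derivation for $P_M$ \cite[Subsec.~4.2]{SHK}. The converse is clear,
since an LD-derivation for $P_M$ selects only calls. So such a program
is total exactly if all its predicates are robust.

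\begin{lemma}\label{basic}
Let $P$ be total in $M$.
\begin{enumerate}
\item Every variable of a clause occurs in exactly one producing position.
\item Every call has at least one, and only finitely many, ground
instances in the least Herbrand model. These are solutions, and the
sizes of their proof trees are bounded.
\end{enumerate}
\end{lemma}

\begin{proof}
Instantiate just the variables in producing positions, so that these
positions become correctly typed. Then the whole clause is correctly
typed and hence ground. This shows~(1).

By induction on the length of LD-derivations for $P_M$ starting from a
call, each selected atom is a call, and each computed answer is
correctly typed. So the LD-tree has no failed leaf, and it is finite by
K\"onig's Lemma. Each proof tree of an instance of the call yields a
successful LD-derivation with one step per node. This shows~(2).
\end{proof}

\begin{example}\label{triangle}
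Let all positions have the type $nat$ of terms built from {\tt 0} and
{\tt s}.
\begin{verbatim}
tri(0,0,0).                       tri(s(X),s(Y),Z) :- tri(X,Y,Z).
tri(s(X),Y,s(Z)) :- tri(X,Y,Z).   tri(X,s(Y),s(Z)) :- tri(X,Y,Z).
\end{verbatim}
The solutions are the triples with even sum that satisfy the triangle
inequalities. The program is total in each of ${\tt tri}(O,I,I)$,
${\tt tri}(I,O,I)$ and ${\tt tri}(I,I,O)$. Thus there are infinite
relations for which these three modes can be combined.
\end{example}

\section{Programs with Two Modes}\label{two-sec}
With two modes, an argument can play one of four roles. We provide one
argument for each role, and so consider the modes
\[
{\tt p}(I,I,O,O) \qquad\mbox{and}\qquad {\tt p}(I,O,I,O).
\]
Each argument is a natural number, which may code a tuple or other data.
Since heads must be flat in both modes, the choice of numerals needs
some care. We use the type $num$ of terms built from {\tt 0}, {\tt 1}
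and {\tt d}, where ${\tt d}(t)$ stands for $t+2$.

A relation is {\bf listable} in a mode if, for each choice of inputs,
the set of tuples with these inputs is finite and non-empty, and a list
of it can be computed from the inputs.

\begin{theorem}\label{two}
Let $R\subseteq\N^4$, represented in $num$. There is a program whose
solutions for {\tt p} are the tuples of $R$, and which is total in two
modes extending the above, if and only if $R$ is listable in both. The
program can be chosen so that each tuple has exactly one proof tree, and
so that one set of \block\ declarations gives input selectability in
both modes.
\end{theorem}

\noindent
The program is shown in Fig.~\ref{two-fig}. We explain it in three
steps. The first concerns the predicates {\tt instr} and {\tt rest},
which are used in one mode only. Let $bit=\{{\tt 0},{\tt 1}\}$ and
$ins=\{{\tt a},{\tt b},{\tt c},{\tt m},{\tt t}\}$.

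\begin{figure}[t]
\hrule\vspace{1ex}
\small
\begin{verbatim}
p(U,X,Y,V) :- pair(X,B,N), walk(U,0,E,B,N),
              walk2(U,0,E,C,M), pair2(Y,C,M), rest(U,E,V).

pair(0,0,0).      pair(1,1,0).      pair(d(X),B,s(N)) :- pair(X,B,N).

walk(U,K,E,B,N) :- instr(U,K,I), do(I,U,s(K),E,B,N).

do(t,U,K,0,0,0).
do(t,U,K,1,1,0).
do(t,U,K,d(E),B,s(N)) :- walk(U,K,E,B,N).
do(a,U,K,E,B,N) :- move(a,B,N,C,M), walk(U,K,E,C,M).   % likewise b, c, m

move(a,0,N,1,N).  move(a,1,N,0,N).
move(b,0,0,0,0).  move(b,1,N,0,s(N)).  move(b,0,s(N),1,N).
move(c,0,0,1,0).  move(c,1,0,0,0).     move(c,B,s(N),B,s(N)).
move(m,1,0,0,0).  move(m,1,N,1,N).     move(m,0,N,0,s(N)).
\end{verbatim}
{\tt U}, {\tt X}, {\tt Y}, {\tt V}, {\tt E} have type $num$;
{\tt K}, {\tt N}, {\tt M} have type $nat$;
{\tt B}, {\tt C} have type $bit$; {\tt I} has type $ins$.

\smallskip
$M_1=\{{\tt p}(I,I,O,O),\,{\tt pair}(I,O,O),\,{\tt walk}(I,I,O,I,I),\,
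{\tt do}(I,I,I,O,I,I),\,{\tt move}(I,I,I,O,O),\dots\}$

$M_2=\{{\tt p}(I,O,I,O),\,{\tt pair}(O,I,I),\,{\tt walk}(I,I,I,O,O),\,
{\tt do}(I,I,I,I,O,O),\,{\tt move}(I,O,O,I,I),\dots\}$

\smallskip
Both modes contain ${\tt instr}(I,I,O)$ and ${\tt rest}(I,I,O)$. The
predicates {\tt pair2}, {\tt walk2}, {\tt do2} and {\tt move2} are
renamed copies, using {\tt instr2}, for which $M_1$ and $M_2$ are
exchanged.
\caption{A program that is total in two modes}\label{two-fig}
\vspace{1ex}\hrule
\end{figure}

\begin{lemma}\label{one}
Every total computable function with arguments in $nat$ or $num$, and
values in $nat$, $num$ or $ins$, is computed by a program that is total
in the functional mode, and in which each call unifies with exactly one
head.
\end{lemma}

\begin{proof}
On $nat$, the usual translation of primitive recursive definitions into
clauses has these properties. For a total computable $f$, let $h(x,t)$
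be $f(x)+1$ if a fixed machine for $f$ halts on $x$ within $t$ steps,
and $0$ otherwise. Then $h$ is primitive recursive. With {\tt X} standing
for the vector of arguments, take
\begin{verbatim}
f(X,Y) :- find(X,0,Y).    find(X,T,Y) :- h(X,T,Z), check(Z,X,T,Y).
check(s(Y),X,T,Y).        check(0,X,T,Y) :- find(X,s(T),Y).
\end{verbatim}
The search stops from every starting value of {\tt T}. We convert $num$
to $nat$ by structural recursion. We convert $nat$ to $bit$ or $ins$ by
a recursion that steps through a cyclic table of facts. We convert $nat$
to $num$ by computing $n \bmod 2$ and $\lfloor n/2\rfloor$ and calling a
copy of ${\tt pair}(O,I,I)$.
\end{proof}

\noindent
Secondly, let a pair $({\tt B},{\tt N})$ stand for $2{\tt N}+{\tt B}$.
For each instruction $\iota\neq{\tt t}$, the predicate {\tt move} defines
a function $[\iota]:\N\to\N$, from its second pair to its first:
\[
[{\tt a}]:\ 2n\leftrightarrow 2n+1,\qquad
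[{\tt b}]:\ 2n+1\leftrightarrow 2n+2,\qquad
[{\tt c}]:\ 0\leftrightarrow 1,\qquad
[{\tt m}]:\ 0\mapsto 1,\ 2n+2\mapsto 2n.
\]
Numbers not mentioned are fixed. Call $f:\N\to\N$ {\bf tame} if each
fibre $f^{-1}(v)$ is finite and non-empty and can be computed from $v$.
Define $f^+(e)=e$ for $e<2$, and $f^+(e+2)=f(e)+2$.

\begin{lemma}\label{factor}
From a tame $f$ one can compute instructions $\iota_0,\iota_1,\dots$,
infinitely many of which are {\tt t}, and tame functions
$f=f_0,f_1,\dots$ such that $f_k=f_{k+1}^+$ if $\iota_k={\tt t}$, and
$f_k=[\iota_k]\circ f_{k+1}$ otherwise.
\end{lemma}

\begin{proof}
Conjugating $[{\tt c}]$ alternately by $[{\tt b}]$ and $[{\tt a}]$ gives
the transpositions $(0\;2),(1\;3),(2\;4),\dots$. So these three
instructions generate all permutations of finite support.

Suppose $e$ is not alone in its fibre. Let $\pi$ exchange $1$ and
$f(e)$. Note that $[{\tt m}]$ maps the positive numbers bijectively onto
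$\N$. Put $f'(e)=0$, and for $e'\neq e$, let $f'(e')$ be the positive
number that $[{\tt m}]$ maps to $\pi(f(e'))$. Then
$f=\pi\circ[{\tt m}]\circ f'$, and $f'$ is tame, with the fibres of $f$
except that $e$ has been split off.

Do this, where necessary, for $e=0$ and $e=1$, and then permute the
values at $0$ and $1$ into $0$ and $1$. We obtain $f$ as a composition
of instructions with $g^+$, for a tame $g$. All intermediate functions
are tame. Repeat with $g$.
\end{proof}

\noindent
Thirdly, the argument {\tt E} is the number of the tuple being computed.

\begin{proof}[Proof of Theorem~\ref{two}]
If the program exists, exploring its finite LD-trees shows that $R$ is
listable. Conversely, let $R$ be listable in both modes. For each $u$,
enumerate the tuples of $R$ that begin with $u$, effectively and without
repetition, as $(u,f(e),g(e),v(e))$, $e\in\N$. Then $f$ and $g$ are
tame, uniformly in $u$. Using Lemma~\ref{one}, let {\tt instr} and
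{\tt instr2} compute the $k$th instruction of Lemma~\ref{factor} for $f$
and $g$, and let {\tt rest} compute $v(e)$.

By inspection, the program is non-speculative in both modes. The clause
for {\tt p} is executed as written in $M_1$, and with its first four
atoms reversed in $M_2$. For termination it is enough to consider calls
${\tt walk}(u,k,\dots)$.

In $M_2$, the number $e$ is given. It is unchanged by instructions other
than {\tt t}, and {\tt t} either stops or lowers it. So the call
terminates. Exactly one clause applies at each step, and by induction
the answer is the pair for $f_k(e)$. Hence the solutions of {\tt walk}
form the graph of $f_k$, and each has one proof tree.

In $M_1$, a pair standing for some $w$ is given. Consider
$\max f_k^{-1}(w)$. An instruction $\iota_k\neq{\tt t}$ leads to some
$w'$ with $[\iota_k](w')=w$, so that
$f_{k+1}^{-1}(w')\subseteq f_k^{-1}(w)$. The instruction {\tt t} either
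stops or lowers the maximum by $2$. So this call terminates as well.

The solutions of {\tt p} are therefore the tuples $(u,f(e),g(e),v(e))$,
each with one proof tree. Finally, the two sets $I_1,I_2$ of input
positions of any predicate are equal or incomparable. For all
$i\in I_1$ and $j\in I_2$, declare an atom blocked if its arguments $i$
and $j$ are both variables. In either mode, an atom with variable
outputs is then selectable exactly if all its inputs are non-variable.
\end{proof}

\section{A Rigid Latin Square}\label{square-sec}

\subsection{The Square}
Our relation is a perturbation of $z=y+x$, for $x\in\N$ and $y,z\in\Z$.
Each row $x$ is a translation with finitely many exceptions. These serve
to make the square Latin, and to scatter one long stretch of columns.

\begin{lemma}\label{square}
There is a computable sequence $(\sigma_x)_{x\in\N}$ of permutations of
$\Z$ such that:
\begin{enumerate}
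\item[(L1)] For all $y,z$ there is exactly one $x$ with $\sigma_x(y)=z$.
\item[(L2)] The set $E_x=\{y\mid\sigma_x(y)\neq y+x\}$ is finite and has
at most three elements in $[-2x,2x]$.
\item[(L3)] For $x\geq1$ there is $N_x>2x$ such that each $y$ in
$J_x=\{y\mid N_x\leq|y|\leq N_x^2\}$ satisfies $\sigma_x(y)>x$ and
$\sigma_x(y)\equiv\lfloor y/x\rfloor \pmod{x!}$. Moreover, if $x'\leq x$,
$y'\in J_x$ and $(x',y')\neq(x,y)$, then one of $|\sigma_x(y)|+1$ and
$|\sigma_{x'}(y')|+1$ is more than $x$ times the other.
\end{enumerate}
\end{lemma}

\begin{proof}
We define the rows in turn. Call $(y,z)$ {\em used} if it lies on an
earlier row, and call $z-y$ its {\em offset}. Before stage $x$, the used
pairs will have finitely many offsets, and each offset $\geq x$ will
occur at most once. In particular, at most one pair $(y_1,y_1+x)$ is
used.

Let $(y_0,z_0)$ be the first unused pair with offset $<x$, in a fixed
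enumeration of $\Z^2$. Choose $N_x>2x$ greater than the absolute values
of $y_0$, $z_0-x$, $y_1$ and the elements of all earlier $E_{x'}$. Take
$J_0=\emptyset$. Put $\sigma_x(y)=\pi(y)+x$, where $\pi$ is the product
of the following disjoint cycles:
\begin{itemize}
\item the cycle $y_0\mapsto z_0-x\mapsto n\mapsto y_0$;
\item a transposition $(y\;n_y)$ for each $y\in J_x$, and for $y=y_1$ if
$y_1$ exists and is not $y_0$ or $z_0-x$.
\end{itemize}
The numbers $n$ and $n_y$ are chosen one after the other, above $N_x^2$.
Each is involved in two pairs of the new row, one with positive and one
with negative offset. We take it so large that the absolute values of
these offsets exceed $x$ and those of all pairs fixed so far. For
$y\in J_x$, we also take $\sigma_x(y)=n_y+x$ in the required residue
class, and so large that the ratios in (L3) are met.

The new row contains no used pair, and the assumption on offsets is
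maintained. Only $y_0$, $z_0-x$ and $y_1$ can be exceptions in
$[-2x,2x]$. By the choice of $(y_0,z_0)$, every pair is eventually used.
\end{proof}

\noindent
We write $L=\{(x,y,\sigma_x(y))\mid x\in\N,\ y\in\Z\}$ and call its
elements {\bf cells}. Any two coordinates of a cell can be chosen
freely, and the third can be computed from them. The next lemma says
that $L$ has no proper infinite subsquare.

\begin{lemma}\label{subsquare}
Let $X\subseteq\N$ be infinite and $Y,Z\subseteq\Z$ non-empty. Suppose
that whenever two coordinates of a cell lie in the respective sets, so
does the third. Then $X=\N$ and $Y=Z=\Z$.
\end{lemma}

\begin{proof}
By (L1), $Y$ is infinite. Take $x_1<x_2$ in $X$ and let $d=x_2-x_1$.
Both rows map $Y$ onto $Z$, so by (L2), $Y$ and $Z$ are periodic with
period $d$ outside a bounded interval. Thus $Y$ contains a one-way
infinite progression with difference $d$. For large $x\in X$, the value
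$\lfloor y/x\rfloor$ takes all residues modulo $d$ on the terms $y$ of
this progression in $J_x$. By (L3), $Z$ contains arbitrarily large
numbers of each residue. So $Z$, and hence $Y$, contains all large
numbers. Every row then has a cell with $y\in Y$ and $z\in Z$, so
$X=\N$. By (L1), $Y=Z=\Z$.
\end{proof}

\subsection{Shadows}
An atom deep inside a derivation may hold only partial information about
the cell being computed. Each value of one of its arguments is
compatible with a {\em set} of values of $x$, $y$ or $z$. The following
definition describes this situation.

\begin{defi}[shadow]
A {\bf shadow} of $L$ consists of non-empty sets $U_1,U_2,U_3$, a
relation $H\subseteq U_1\times U_2\times U_3$, and non-empty sets
$X_a\subseteq\N$ and $Y_b,Z_c\subseteq\Z$, for $a\in U_1$, $b\in U_2$,
$c\in U_3$, such that:
\begin{enumerate}
\item[(H1)] $U_1$ is infinite. Any two coordinates extend to a triple in
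$H$. Given $a,b$ there are finitely many such $c$, and given $a,c$ there
are finitely many such $b$.
\item[(H2)] Each $X_a$ is finite. Each number lies in $X_a$, $Y_b$, $Z_c$
for only finitely many $a$, $b$, $c$.
\item[(H3)] If $(a,b,c)\in H$, then the cells in $X_a\times Y_b\times Z_c$
project onto $Y_b$ and onto $Z_c$.
\end{enumerate}
The shadow is {\bf full} if the cells in (H3) also project onto $X_a$.
\end{defi}

\noindent
Going along a high row and back along a low one moves almost every
column to the right. This lets us steer any column towards the origin,
or into one of the sets $J_x$, and leads to the following lemma.

\begin{lemma}\label{shadow}
Consider a shadow of $L$.
\begin{enumerate}
\item Some $Y_b$ meets $[-\mu,\mu]$, where $\mu$ depends only on the
family $(X_a)$.
\item If $U_2$ is infinite and the sizes of the $X_a$ are bounded, then
every $Y_b$ is finite.
\item If $U_2$ is infinite, every $Y_b$ is finite, and the shadow is
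full, then all $X_a$, $Y_b$ and $Z_c$ are singletons.
\end{enumerate}
\app
\end{lemma}

\section{Programs with Three Modes}\label{three-sec}
We show that a clause which computes $L$ in three modes must pass the
whole task on to one of its body atoms. This cannot continue for ever in
a terminating program. The modes are numbered $1,2,3$.

\subsection{Components and Networks}

\begin{defi}[component]
A {\bf component} has finitely many {\bf ports}. Each port has a
non-empty domain, and is an input or an output in each mode. Certain
assignments of values to the ports are {\bf states}. In each mode, every
assignment to the inputs must extend to at least one, and only finitely
many, states.
\end{defi}

\noindent
By Lemma~\ref{basic}, each predicate of a program that is total in three
modes is a component, with its solutions as states.

We write $u_i$ for the tuple of ports that are outputs in mode $i$ only,
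and $u'_i$ for the tuple of ports that are inputs in mode $i$ only. The
ports in $u_i$ and $u_i'$ have {\bf kind} $i$. The other ports have the
same role in all modes, and have {\bf kind} $0$. The inputs of kind $0$
are the {\bf parameters}. For example, the inputs in mode~$1$ are the
parameters, $u_1'$, $u_2$ and $u_3$. A port or tuple is {\bf finite} if
its domain is. The empty tuple is finite.

\begin{lemma}\label{balance}
Let $i\neq j$. If all ports that are inputs in mode $i$ and outputs in
mode $j$ are finite, then so are all ports that are inputs in $j$ and
outputs in $i$.
\end{lemma}

\begin{proof}
Fix the inputs common to both modes. By mode $i$, finitely many states
remain. By mode $j$, every value of a port of the second sort occurs in
one of them.
\end{proof}

\begin{defi}[covers]
A component, with a fixed value of its parameters, {\bf covers} $L$ if
$u_1$ is infinite, $u_1',u_2',u_3'$ are finite, and there are
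finite-to-one maps $\varphi_1,\varphi_2,\varphi_3$ such that
$(\varphi_1(u_1),\varphi_2(u_2),\varphi_3(u_3))$ is a cell for every
state with that parameter value. We say that the state {\bf lies over}
this cell.
\end{defi}

\begin{lemma}\label{onto}
If a component covers $L$, then over each cell there lies at least one
state, and there lie only finitely many. In particular, $u_2$ and $u_3$
are infinite.
\end{lemma}

\begin{proof}
The images of the $\varphi_i$ satisfy the assumptions of
Lemma~\ref{subsquare}, so the $\varphi_i$ are onto. The states over
$(x,y,z)$ are those with $\varphi_1(u_1)=x$ and $\varphi_2(u_2)=y$. Now
use mode~$3$ and the finiteness of $u_3'$.
\end{proof}

\begin{defi}[network]
A {\bf network} is a finite set of components, called {\bf nodes}, in
which each port is attached to one {\bf wire}. A wire leads either to
the outside, or to a port of another node that has the same domain and,
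in each mode, the opposite role. Wires are directed from outputs to
inputs. For each mode $i$ there must be a linear order $<_i$ of the
nodes in which all wires between nodes lead forwards. A {\bf run} is an
assignment to the wires that gives a state at every node.
\end{defi}

\noindent
A wire has the kind of its ports. A network is itself a component: its
ports are the wires to the outside, and its states are the restrictions
of runs. To {\bf solve} a set of nodes in mode $i$ is to go through it
in the order $<_i$, choosing for each node a state that extends the
values of its inputs.

We shall construct runs by solving different nodes in different modes.
Let $i\neq j$ and let $W$ be an initial segment of $<_i$. The
{\bf $(i,j)$-cut} of $W$ consists of the wires that have different
directions in modes $i$ and $j$ and that, in mode $i$, lead from $W$ or
the outside to a node not in $W$ or the outside.

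\begin{lemma}\label{hybrid}
Let $i\neq j$, and call a wire {\em given} if it enters the network from
outside in both modes.
\begin{enumerate}
\item If $W$ is an initial segment of $<_i$, then every assignment to
its $(i,j)$-cut and the given wires extends to a run.
\item Let $\rho$ be a run, $h$ a node, and $s$ a state of $h$ that
agrees with $\rho$ on the wires entering $h$ in both modes. Then there
is a run with state $s$ at $h$ that agrees with $\rho$ on the given
wires, on the wires attached to nodes preceding $h$ in both $<_i$ and
$<_j$, and on those wires in the $(i,j)$-cut of $\{g\mid g<_i h\}$ that
are not attached to $h$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Every wire entering $W$ in mode $j$ is given or in the cut, and no
wire of these two sorts is an output of a node in $W$ in mode $j$. So we
can solve $W$ in mode $j$. All wires entering the remaining nodes in
mode $i$ from $W$ or the outside now have values, and their outputs in
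mode $i$ do not. Solve them in mode $i$.

(2) Let $W=\{g\mid g<_i h\}$ and $Q=\{g\in W\mid g<_j h\}$. Keep the
values listed, and put $s$ on the wires of $h$. This is consistent,
since wires between $Q$ and $h$ enter $h$ in both modes. The nodes in
$W\setminus Q$ come after $Q$ and $h$ in $<_j$, so their outputs in mode
$j$ have no values yet. As in (1), solve $W\setminus Q$ in mode $j$, and
then the nodes $g>_i h$ in mode $i$.
\end{proof}

\noindent
The next proposition is the core of the argument. Its proof goes
backwards through the order $<_1$, passing over nodes that merely recode
$x$ and exchange finite data with the rest. The first node that does
more is shown to receive all of $y$ and $z$.

\begin{propo}\label{descent}
Suppose that a network, with some parameter value, covers $L$. Then some
node $h$, with some parameter value, covers $L$ in such a way that each
state of $h$ lying over a cell occurs in a run lying over the same cell.
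\app
\end{propo}

\subsection{The Impossibility Theorem}

\begin{theorem}\label{three}
Let $T_1,T_2,T_3$ be sets of ground terms, with finite-to-one maps
$\varphi_1,\varphi_2,\varphi_3$ onto $\N,\Z,\Z$. There is no program
with a predicate of type ${\tt p}(T_1,T_2,T_3)$ such that
\begin{enumerate}
\item the program is total in three modes containing ${\tt p}(O,I,I)$,
${\tt p}(I,O,I)$ and ${\tt p}(I,I,O)$, respectively; and
\item $(\varphi_1(t_1),\varphi_2(t_2),\varphi_3(t_3))\in L$ for every
solution ${\tt p}(t_1,t_2,t_3)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose there is such a program. Then {\tt p} covers $L$. Fix a cell
$o$. For a predicate that covers $L$, with some parameter value and some
maps, let $\ell$ be the greatest size of a proof tree of a solution
lying over $o$. This is well defined by Lemmas~\ref{basic}
and~\ref{onto}. Choose the predicate $q$, the parameter value and the
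maps so that $\ell$ is minimal.

The solutions of $q$ with this parameter value have infinitely many
values of $u_1$. So some clause $C$ is used at the root of proof trees
for infinitely many of these values. We turn $C$ into a network.

Let $\Theta$ be the set of ground substitutions for the variables of $C$
that make all its positions correctly typed. The instances of $C$ just
mentioned come from $\Theta$, by Def.~\ref{nonspec} and
Lemma~\ref{basic}. Put two variables in the same {\em group} if they
have the same producing position in each mode. In any one mode,
membership in $\Theta$ is a conjunction of separate conditions on the
producing positions. So $\Theta$ is closed under replacing the values of
the variables in one producing position by their values in another
element of $\Theta$. Doing this three times shows the same for a group.
Hence $\Theta$ is the product of its projections to the groups.

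There is a node for each group and for each body atom. A group is wired
to each position in which one of its variables occurs, except for head
positions that are outputs in all modes. Head positions count as the
outside. The domain of the wire is the projection of $\Theta$ to the
group. The wire enters the group in the modes in which the position is
producing, and leaves it otherwise.

The states of a group are the assignments giving all its wires the same
value. This is a component, since it has exactly one input in each mode.
The states of a body atom are the assignments that turn it into a
solution. A body position that is an output in some mode holds a single
variable, and the domain of its wire is the type of the position. Any
other body position is correctly typed for all values of its wires. So
the atom is a component by Lemma~\ref{basic}. The orders $<_i$ exist by
Def.~\ref{nonspec}.

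Each run gives an instance of $C$ whose body atoms, and hence whose
head, are solutions. The head arguments that are inputs in some mode
determine, and are determined by, the wires to the outside. By the
choice of $C$, the network therefore covers $L$.

Let $h$ be the node given by Prop.~\ref{descent}. By Lemma~\ref{onto},
it has at least two inputs in mode~$1$, so it is a body atom. Thus its
predicate $q'$ covers $L$ with some parameter value. Every solution of
$q'$ over $o$ occurs in a run over $o$. Hence each of its proof trees is
a proper subtree of a proof tree of a solution of $q$ over $o$. This
contradicts the minimality of $\ell$.
\end{proof}

\noindent
The proof does not use the flatness of heads, so the theorem also holds
if heads may match terms to any depth. Moreover, it looks at the clauses
of a predicate only if that predicate covers $L$, and so has three
different modes. The theorem therefore remains true in the presence of
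built-ins, even non-computable ones, that are used in at most two modes
and give each call a finite non-empty set of correctly typed answers.

\begin{coro}\label{gap}
There is a computable Latin square on $\N$, represented in $num$, that
is defined by a total program for any two of the modes $(O,I,I)$,
$(I,O,I)$ and $(I,I,O)$, but by no program that is total in all three.
\end{coro}

\begin{proof}
Take $L$, identifying $\Z$ with $\N$ by a computable bijection. For two
modes, apply Thm.~\ref{two} with their common input as first argument
and $0$ as fourth argument, and add a clause that hides the latter and
restores the order of the arguments. For three modes, apply
Thm.~\ref{three}.
\end{proof}

\section{Related Work}\label{related}
{\bf Smaus}, {\bf Hill} and {\bf King}~\cite{SHK} introduce
non-speculative programs and robust predicates, building on the account
of speculative bindings by {\bf Naish}~\cite{Naish}. They give
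sufficient conditions for the termination of a given program. They also
argue that a theory should allow one predicate to have several modes,
rather than assume one version per mode as generated by the Mercury
compiler~\cite{Mercury}. They do not study which relations their classes
of programs can define. Corollary~\ref{gap} separates the two styles for
total programs.

{\bf Bossi} and {\bf Cocco}~\cite{BC} define a class of programs without
failing derivations, and {\bf Pedreschi} and {\bf Ruggieri}~\cite{PR}
show that absence of failure makes termination independent of the
selection rule. The latter work allows guards, whose evaluation does not
count as failure. Theorem~\ref{three} does not apply to guarded
programs.

{\bf Bezem}~\cite{Bezem} shows that every total computable function is
computed by a recurrent program. Lemma~\ref{one} is a routine variant of
this, based on Kleene's normal form, and Thm.~\ref{two} can be read as a
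counterpart for two modes. {\bf Dymetman}~\cite{Dymetman} studies
grammars for which both parsing and generation are finitely enumerable.
This is close to being listable in two modes. It is a property of the
relation, whereas we ask for a single program without failure.

In reversible computing, {\bf Bennett}~\cite{Bennett} shows how to
combine machines for a function and its inverse into one reversible
machine, and {\bf Axelsen} and {\bf Gl\"uck}~\cite{AG} characterise the
functions so computed as the injective computable ones.
{\bf Chardonnet}, {\bf Lemonnier} and {\bf Valiron}~\cite{CLV} prove the
corresponding result for a language of two-sided clauses. Their
construction relies on partial operations, such as the inverse of
copying, which total programs exclude. The recursion in {\tt walk}
resembles their program for Cantor pairing. {\bf Paolini},
{\bf Piccolo} and {\bf Roversi}~\cite{PPR} study a total reversible
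language of primitive recursive strength, and {\bf Palazzo} and
{\bf Roversi}~\cite{PaR} characterise the bijections that are computable
in polynomial time in both directions. Theorem~\ref{two} differs from
these results in covering many-to-many relations of any complexity while
keeping every auxiliary predicate total. All of this work concerns two
directions. We know of no earlier result showing that such completeness
breaks down for three.

\section{Discussion and Future Work}\label{discussion}
We have asked when the modes of a relation can share one terminating,
non-speculative program. With ground types common to all modes, and
suitable numerals, computability and finiteness are the only
restrictions for two modes. For three modes there is a further
restriction, which no choice of representation removes.

The assumptions should be kept in mind. Theorem~\ref{three} uses the
termination of every call to every predicate, and it uses a single
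ground typing. It makes no claim about programs whose auxiliary
predicates loop on calls that never arise, or whose types are non-ground
or vary with the mode. Theorem~\ref{two} is proved for the numerals
$num$ only, and makes no claim about efficiency.

The square $L$ was built for the purpose. We have not been able to
decide whether ordinary addition on $\Z$ has a program that is total in
its three modes. Lemma~\ref{shadow} needs two sets of rows of which one
lies wholly below the other, and it needs the scattering in (L3).
Neither is guaranteed for addition. More generally, it would be useful
to have a criterion that separates relations such as the one in
Ex.~\ref{triangle} from relations such as $L$. It would tell a
programmer when a second version of a predicate is unavoidable.

\appendix
\section{Proofs}

\begin{proof}[\bf Proof of Lemma~\ref{shadow}]
By (H1) and (H2), $\min X_a$ exceeds any given bound for all but
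finitely many $a$. Fix $a_1,a_2$ with $\max X_{a_1}<\min X_{a_2}$. For
$x_1\in X_{a_1}$ and $x_2\in X_{a_2}$, consider
\[
y'=\sigma_{x_1}^{-1}(\sigma_{x_2}(y)). \tag{$*$}
\]
By (L2), $y'=y+x_2-x_1$ with finitely many exceptions. So there is $\mu$
such that always $|y'-y|\leq\mu$, and $y'>y$ unless both $y$ and $y'$
lie in $[-\mu,\mu]$.

Write $b\to b'$ if $(a_2,b,c)$ and $(a_1,b',c)$ are in $H$ for some $c$.
By (H1), each $b$ has at least one and only finitely many successors,
and likewise predecessors. If $b\to b'$, then by (H3) each $y\in Y_b$ is
related by $(*)$ to some $y'\in Y_{b'}$, and each $y'\in Y_{b'}$ to some
$y\in Y_b$. So we can {\em follow} an element along any path, forwards or
backwards. Let $K$ be the set of $b$ such that $Y_b$ meets $[-\mu,\mu]$.
It is finite by (H2). Following $y$ shows:
\begin{quote}
(D) If $y\in Y_b$ and $y<-\mu$, then every forward path of length $|y|$
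from $b$ visits $K$ after at least one step. If $y>\mu$, the same holds
for backward paths.
\end{quote}

\noindent{\bf Part 1.} By (D), $K$ is not empty.

\medskip\noindent{\bf Part 2.}
Suppose that $|X_a|\leq m$ for all $a$, and that some $Y_b$ is infinite.
Any $b$ and $c$ occur together in a triple of $H$, and each row moves
numbers by a bounded amount. So if one of the sets $Y_b,Z_c$ is
unbounded below, then all are, and likewise for unbounded above. In
particular, they are all infinite.

We first show that $\bigcup_b Y_b$ has elements above $\mu$ and below
$-\mu$. Fix $3m+1$ elements of some $Y_b$ and $3m+1$ elements of some
$Z_c$. Take $a$ with $\min X_a$ much greater than their absolute values.
By (L2), one of the chosen $y$ has $\sigma_x(y)=y+x$ for all $x\in X_a$,
and one of the chosen $z$ has $\sigma_x^{-1}(z)=z-x$ for all $x\in X_a$.
By (H1) and (H3), some $Y_{b'}$ contains a number $z-x$, which is below
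$-\mu$. Also some $Z_{c'}$ contains a number $y+x$, and going back by
$a_1$ gives an element above $\mu$ in some $Y_{b''}$.

Let $K^+$ be the set of elements reachable from $K$, and $K^-$ the set
of elements from which $K$ is reachable. Suppose the sets are unbounded
below. By (D), every infinite forward path visits $K$, and those
starting in $K$ return to it within a bounded number of steps. Hence
$K^-=U_2$, and $K^+$ is finite. Now follow an element above $\mu$ along
an infinite forward path. It tends to $+\infty$, while the path
eventually stays in $K^+$. So the sets are also unbounded above.

In the same way, if the sets are unbounded above, then $K^-$ is finite
and the sets are also unbounded below. Thus both cases hold, and
$U_2=K^-$ is finite. This is a contradiction.

\medskip\noindent{\bf Part 3.}
Let $\mu'$ bound the absolute values in the sets $Y_b$ with $b\in K$.
Let $y,y'$ lie in the same $Y_b$. By (D), a forward or backward path of
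length at most $|y|$ leads from $b$ to $K$. Following $y'$ along it
gives $|y'|\leq\mu'+\mu|y|$. Using $a_1$, every $Z_c$ lies within a
fixed distance of some $Y_b$. So there is a constant $D$ such that
\[
|v'|+1\leq D\,(|v|+1)
\quad\mbox{whenever $v,v'$ lie in the same $Y_b$ or the same $Z_c$.}
\tag{$**$}
\]

Consider $a$ such that $x=\max X_a$ is large, in particular $x\geq D$.
Since $U_2$ is infinite, $\bigcup_b Y_b$ is unbounded by (H2). Following
a distant element towards the origin, we find $b$ and $y\in Y_b$ with
$|y|$ within $\mu$ of $N_x^{3/2}$. By $(**)$, $Y_b\subseteq J_x$. Choose
$c$ with $(a,b,c)\in H$. As the shadow is full,
$X_a\times Y_b\times Z_c$ contains a cell in row $x$. By (L3) and
$(**)$, it contains no other cell. Hence $X_a$, $Y_b$ and $Z_c$ are
singletons.

We have shown that some $Y_b$ is a singleton, and that $X_a$ is a
singleton for all $a$ outside a finite set $F$. If $(a,b,c)\in H$ and
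$a\notin F$, then $|Y_b|=|Z_c|$ by (H3). By (H1), $U_3$ is infinite, and
each $b$ forms a triple with an element of $F$ for only finitely many
$c$. So for any $b,b'$ there are $c$ and $a,a'\notin F$ with
$(a,b,c),(a',b',c)\in H$. Hence all $Y_b$ are singletons. So are all
$Z_c$, using any $a\notin F$. So are all $X_a$, by fullness and (L1).
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{descent}]
We consider only runs with the given parameter value. The tuples
$u_i,u_i'$ are those of the network, and $(x,y,z)$ is the cell of a run.
For functions $f,g$ on runs, write $f\preceq g$ if $f$ takes finitely
many values for each value of $g$, and $f\asymp g$ if also
$g\preceq f$. Thus $x\asymp u_1$, $y\asymp u_2$ and $z\asymp u_3$. Finite
wires can be ignored in such statements. Induction along $<_i$ shows:
\begin{quote}
(F) For a set $V$ of nodes and a mode $i$, the wires attached to $V$ are
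$\preceq$ the wires that enter $V$ from elsewhere in mode $i$.
\end{quote}

\noindent{\bf Part 1} (choice of $h$).
Wires of kinds $0$ and $1$ have the same direction in modes $2$ and~$3$.
Call a node {\em clean} if it cannot be reached, along a possibly empty
path of such wires in this direction, from a node that has an infinite
wire of kind $2$ or $3$.

For an initial segment $W$ of $<_1$, let $k(W)$ be the tuple of wires of
kind $1$ that leave $W$ in mode~$1$. Call $W$ {\em good} if
\begin{enumerate}
\item[(G1)] $x\asymp k(W)$;
\item[(G2)] all wires of kind $2$ or $3$ attached to nodes not in $W$ are
finite;
\item[(G3)] every node not in $W$ that has an infinite wire of kind $1$
is clean.
\end{enumerate}
The set of all nodes is good, since there $k(W)=u_1$. The empty set is
not, since $u_2$ is infinite by Lemma~\ref{onto}. So there is a good
$W$, with last node $h$, such that $W^-=W\setminus\{h\}$ is not good.

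Write $a,b,c$ for the tuples $u_1,u_2,u_3$ of the node $h$, and
$a',b',c'$ for its tuples $u_1',u_2',u_3'$. Write $k(W)=(r,a)$. In
mode~$1$, the wires in $b'$ and $c'$ lead to nodes not in $W$, or belong
to $u_2'$ or $u_3'$. So they are finite. As $u_1'$ is finite, we have
$k(W^-)\asymp(r,a')$.

If $a$ were finite, then $a'$, $b$ and $c$ would be finite by
Lemma~\ref{balance}, and $W^-$ would be good. So $a$ is infinite.

\medskip\noindent{\bf Part 2} (the parameters of $h$).
Let $\gamma$ be the tuple of wires attached to nodes that precede $h$ in
all three orders. It determines the parameters of $h$. We show that
$\gamma\preceq r$.

Let $V=\{g\in W\mid g<_3h\}$. In mode~$3$, a wire entering $V$ comes
from a node not in $W$ or from outside. So it belongs to $r$ or $u_2$,
or is finite, or is a parameter of the network. Each wire in $\gamma$ or
$b$ is attached to $V$ or belongs to $u_2$. By (F), and the same
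argument for mode~$2$,
\begin{equation}\label{local}
(\gamma,b)\preceq(r,y),\qquad(\gamma,c)\preceq(r,z).
\end{equation}

Fix values $r_0,\gamma_0$ that occur together in a run. Call a state of
$h$ {\em admissible} if it has the parameter value given by $\gamma_0$.
Lemma~\ref{hybrid}(2), with $i=1$ and $j=3$, lets us replace the state
of $h$ in such a run by any admissible state with the same $b$, keeping
$r$, $\gamma$ and $y$. With $j=2$, it lets us pass to any admissible
state with the same $c$, keeping $r$, $\gamma$ and $z$. Any values of
$b$ and $c$ occur together in an admissible state, by mode~$1$. So two
such steps reach any admissible state, that is,
\begin{equation}\label{reach}
\mbox{every admissible state occurs in a run with $r=r_0$ and
$\gamma=\gamma_0$.}
\end{equation}

We now use $a,b,c$ also for values of these tuples. Let $H$ be the set
of triples $(a,b,c)$ of admissible states. Let $X_a$ be the set of
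values of $x$ in runs with $r_0$ and $a$, whatever their value of
$\gamma$. Let $Y_b$ be the set of values of $y$ in runs with $r_0$,
$\gamma_0$ and $b$, and define $Z_c$ likewise. This is a shadow: the
sets are non-empty by \eqref{reach}; (H1) holds because $a$ is infinite
and $b',c'$ are finite; (H2) follows from (G1) and \eqref{local}; and
(H3) follows from the two replacement steps.

The family $(X_a)$ depends only on $r_0$. By Lemma~\ref{shadow}(1),
every value of $\gamma$ that occurs with $r_0$ does so in a run with
$|y|\leq\mu$, where $\mu$ depends only on $r_0$. By \eqref{local},
$\gamma\preceq r$.

\medskip\noindent{\bf Part 3} ($b$ is infinite).
Suppose $b$ is finite. We show that $W^-$ is good, which is a
contradiction. By Lemma~\ref{balance}, $c$ is finite, so (G2) holds. By
mode~$3$ we have $a'\preceq(\gamma,a)$, and by mode~$1$ we have
$a\preceq(\gamma,a')$. Since $\gamma\preceq r$, this gives
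$(r,a')\asymp(r,a)$, and so (G1).

For (G3), suppose that $h$ is reached, as in the definition of clean,
from a node $g$ with an infinite wire $w$ of kind $2$ or $3$. Then
$g\neq h$, and $g$ precedes $h$ in $<_2$ and $<_3$. By (G2), also
$g<_1h$. So $w$ belongs to $\gamma$, and $w\preceq r\preceq u_1$. But
$w$ lies in the $(3,2)$-cut of some initial segment of $<_3$. By
Lemma~\ref{hybrid}(1), it takes all its values for a fixed $u_1$. This
is impossible, so $h$ is clean.

\medskip\noindent{\bf Part 4} ($y\preceq(r,b)$).
We show that in the shadow of Part~2, the sizes of the $X_a$ are
bounded. By Part~3, $h$ is not clean. Let $V$ now be the set of clean
nodes in $W$. A wire entering $V$ in mode~$3$ is finite if it has kind
$2$ or $3$. Otherwise it comes from outside or from a clean node not in
$W$, and so it is a parameter of the network or belongs to $r$. By (F),
the wires attached to $V$ take finitely many values when $r=r_0$.

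For each node not in $W$, fix a rule that selects one state for each
value of its inputs in mode~$1$. Given a run with $r=r_0$, solve these
nodes again in mode~$1$ using the rules. This keeps $r$, $a$, $y$ and
$z$, and so by (L1) it keeps $x$.

Consider an input, in mode~$1$, of a clean node not in $W$. If it has
kind $0$, it is a parameter of the network or comes from a clean node.
If it has kind $2$ or $3$, it is finite. If it has kind $1$, then by
(G3) it is finite, or belongs to $k(W)$, or comes from a clean node. The
last three alternatives also cover each wire in $u_1$. By induction
along $<_1$, the value of $u_1$ in the new run is therefore determined
by $a$, the wires attached to $V$, and the finite wires of the network.
The number of possibilities for the last two does not depend on $a$.

So Lemma~\ref{shadow}(2) applies and gives $y\preceq(r,\gamma,b)$. Hence
$y\preceq(r,b)$.

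\medskip\noindent{\bf Part 5} ($r$ and $a'$ are finite).
By Part~4 and (G1), $u_2\preceq(u_1,b)$. By (F) for mode~$3$, every wire
is then $\preceq(u_1,b)$. Let $\Gamma$ be the $(3,2)$-cut of
$\{g\mid g<_3h\}$. It contains $b$, and by Lemma~\ref{hybrid}(1), its
wires and $u_1$ can be given values independently. So all wires of
$\Gamma$ that are not in $b$ are finite.

We claim that for $g\in W^-$, every infinite wire of non-zero kind
attached to $g$ has kind $2$ if $g<_3h$, and kind $3$ if $g>_3h$. The
proof is by induction along $<_1$. First let $w$ be such a wire that
enters $g$ in mode~$1$. Then either $w$ has kind $2$ and comes from
outside or from a node before $h$ in $<_3$, or $w$ has kind $3$ and
comes from outside or from a node after $h$ in $<_3$. In mode~$3$, the
wire keeps its direction in the first case and is reversed in the
second. So if $w$ violated the claim, it would be an infinite wire of
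$\Gamma$ not attached to $h$, which is impossible.

Now if $g<_3h$, all inputs of $g$ in mode~$1$ that have kind $1$ or $3$
are finite. By Lemma~\ref{balance} for modes $1$ and $3$, so are its
outputs of these kinds. If $g>_3h$, the same holds for kinds $1$ and
$2$, using modes $1$ and $2$. This proves the claim.

In particular, all wires of kind $1$ attached to $W^-$ are finite. Hence
$r$ and $a'$ are finite.

\medskip\noindent{\bf Part 6} (conclusion).
Fix $\gamma_0$ and $H$ as in Part~2, but now define $X_a$, $Y_b$ and
$Z_c$ from all runs with $\gamma=\gamma_0$, whatever their value of $r$.
Since $r$ is finite, this is again a shadow, and by Part~4 every $Y_b$
is finite. It is full, because Lemma~\ref{hybrid}(2) for modes $2$ and
$3$ lets us pass to any admissible state with the same $a$, keeping
$u_1$ and $\gamma$.

By Part~3 and Lemma~\ref{shadow}(3), all $X_a$, $Y_b$ and $Z_c$ are
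singletons. Their elements define three maps, which are finite-to-one by
(H2) and send each admissible state to a cell by (H3). As $a$ is
infinite and $a',b',c'$ are finite, $h$ covers $L$. By \eqref{reach},
each admissible state occurs in a run with $\gamma=\gamma_0$, and by the
definition of the maps, this run lies over the same cell.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Apt} K.~R. Apt.
{\em From Logic Programming to Prolog}. Prentice Hall, 1997.

\bibitem{AG} H.~B. Axelsen and R.~Gl\"uck.
What do reversible programs compute?
In {\em FoSSaCS 2011}, LNCS 6604. Springer, 2011.

\bibitem{Bennett} C.~H. Bennett.
Logical reversibility of computation.
{\em IBM Journal of Research and Development} 17(6):525--532, 1973.

\bibitem{Bezem} M.~Bezem.
Strong termination of logic programs.
{\em Journal of Logic Programming} 15:79--97, 1993.

\bibitem{BC} A.~Bossi and N.~Cocco.
Programs without failures.
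In {\em LOPSTR'97}, LNCS 1463, pages 28--48. Springer, 1998.

\bibitem{CLV} K.~Chardonnet, L.~Lemonnier and B.~Valiron.
Semantics for a Turing-complete reversible programming language with
inductive types. arXiv:2309.12151.

\bibitem{Dymetman} M.~Dymetman.
Inherently reversible grammars, logic programming and computability.
In {\em Reversible Grammar in Natural Language Processing}, 1991.
ACL Anthology W91-0104.

\bibitem{Naish} L.~Naish.
Coroutining and the construction of terminating logic programs.
Technical Report 92/5, University of Melbourne, 1992.

\bibitem{PaR} M.~Palazzo and L.~Roversi.
An implicit reversible characterization of two-way bijections.
arXiv:2612.09705, 2026.

\bibitem{PPR} L.~Paolini, M.~Piccolo and L.~Roversi.
A class of recursive permutations which is primitive recursive complete.
{\em Theoretical Computer Science} 813, 2020.

\bibitem{PR} D.~Pedreschi and S.~Ruggieri.
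On logic programs that do not fail.
{\em Electronic Notes in Theoretical Computer Science} 30(1), 1999.

\bibitem{SHK} J.-G. Smaus, P.~M. Hill and A.~King.
Verifying termination and error-freedom of logic programs with \block\
declarations.
{\em Theory and Practice of Logic Programming} 1(4), 2001.
arXiv:cs/0006033.

\bibitem{Mercury} Z.~Somogyi, F.~Henderson and T.~Conway.
The execution algorithm of Mercury, an efficient purely declarative
logic programming language.
{\em Journal of Logic Programming} 29:17--64, 1996.

\end{thebibliography}

\end{document}
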